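# Probe-FedGNN: The Error Floor of Differentially Private Federated Graph Learning without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated graph learning (FGL) often protects node features by aggregating them before transmission, with added noise suggested as a route to formal privacy. We determine how much accuracy such privacy must cost when no party is trusted. The graph is public, features and labels are private, and the entire exchange must be $(\varepsilon,\delta)$-differentially private. For mean-aggregation graph neural networks (GNNs) with normalized weights, on graphs with $N$ nodes and minimum degree $D$, the worst-case error is governed by
$$\frac{1}{\varepsilon D+\ln N}.$$
We assume that $\varepsilon\le1$, that degrees and $1/\varepsilon$ are at most small powers of $N$, and that $\delta\le N^{-2}$ is inverse polynomial.

For ReLU networks of fixed depth at least two, with width between order $\ln^2N$ and $N^{1/10}$ and with logistic or hinge loss, no interactive protocol beats this rate for either loss evaluation or training. Bounded-degree graphs therefore require exponentially many nodes in the inverse error. For fixed depth and a fixed number of clients, our protocol Probe-FedGNN attains the rate for loss evaluation, up to factors polylogarithmic in $\varepsilon D+\ln N$. A variant attains it for training when degrees and width are polylogarithmic in $N$ and $\varepsilon D=O(\ln N)$.

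## 1 Introduction

**1) Background and Motivation:** In FGL, the prediction at one node depends on features held by several clients. Swift-FedGNN (Anonymous) handles this dependence by having each remote client aggregate its neighbors before transmitting anything. Its authors offer this design as a privacy measure. They make no formal privacy claim, and suggest in their Appendix F that noise injection can supply one.

Their convergence bound already contains a residual error, caused by passing inaccurate aggregates through nonlinear layers. Noise is another source of inaccurate aggregates. Can a better protocol remove the resulting error, and how much does aggregation help? Swift-FedGNN has a trusted server. We answer both questions when that trust is withdrawn.

**2) Technical Challenges:**

**Clients Can Pool and Interact.** A client may process all its nodes jointly over many rounds. A lower bound for independently perturbed embeddings does not cover such protocols.

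**Debiasing Is Expensive across Layers.** Polynomial approximation reduces the bias of one nonlinearity, at a variance cost exponential in the degree. Naive composition multiplies the degrees across layers and loses the correct rate.

**3) Our Contributions:** Write $\Gamma=\varepsilon D+\ln N$. The exact parameter ranges are in Assumptions 5.1 and 5.2.

- We prove an $\Omega(1/\Gamma)$ worst-case lower bound for evaluating and training ReLU GNNs. It allows unlimited rounds, communication and computation. On the same graphs, a trusted curator evaluates the loss with error $O(1/(\varepsilon N))$.
- We match the evaluation bound, up to powers of $\ln\Gamma$, for every fixed depth and number of clients and all Lipschitz activations and losses. We also match the training bound when degrees and width are polylogarithmic and $\varepsilon D=O(\ln N)$.
- For any bounded loss with finite inputs on disjoint edges between two clients, we show that an approximate factorization norm governs the number of edges needed, up to a quadratic gap, when accuracy and $\varepsilon$ are constant and $\delta$ is small.

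## 2 Related Work

**1) Private Graph Learning:** FedGCN (Yao et al., 2023), FedGAT (Ambekar et al., 2024) and Swift-FedGNN exchange neighborhood aggregates. Sajadmanesh & Gatica-Perez (2021) perturb features locally, and Sajadmanesh et al. (2023) perturb aggregates centrally. Guo et al. (2026) observe that standard differential privacy gives vacuous guarantees for their federated method at moderate noise. These works analyze particular algorithms, whereas our lower bound covers all protocols in our model.

**2) Two-Party Differential Privacy:** The closest work is McGregor et al. (2010). They prove an error bound of roughly $N^{-1/2}$ for normalized Hamming distance, and construct a special function with constant normalized error under pure privacy. Like them and Goyal et al. (2013), we exploit the factorization of transcript probabilities. Auddy et al. (2026) study minimax rates for private linear regression with vertically split features. Our results give a logarithmic rate for ordinary neural network losses under approximate privacy, with its dependence on degree. Factorization norms also govern non-interactive local privacy (Edmonds et al., 2020; Ghazi et al., 2023).

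**3) Estimation of Nonsmooth Functionals:** Moment matching and polynomial debiasing come from Lepski et al. (1999) and Cai & Low (2011). Turning matched moments into small discrepancy follows an idea of Sherstov (2011). Lemma 5.3(a) is standard multilevel Monte Carlo (Giles, 2008). The allocation of degrees in Lemma 5.3(b) parallels quantum multilevel estimation (Sun et al., 2026).

## 3 Private Federated Graph Learning: Preliminaries

A public undirected graph has $N$ nodes, each with a self-loop, and degrees in $[D,\Delta]$. Its row-normalized adjacency matrix is $P$. Client $m\in\{1,\dots,M\}$ owns the nodes $\mathcal V^m$. Node $v$ has features $x_v\in[-1,1]^d$ and a label $y_v\in\{\pm1\}$. The GNN and its loss are
$$h_v^{(0)}=x_v,\qquad h_v^{(l)}=\sigma\Big(W^{(l)}\sum_uP_{vu}h_u^{(l-1)}\Big),\qquad F_v=\langle w,h_v^{(L)}\rangle,$$
$$\mathcal L(\theta)=\frac1N\sum_v\ell(y_vF_v).$$
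The entrywise activation $\sigma$ and the loss $\ell$ are 1-Lipschitz, and $\sigma(0)=0$.

The class $\Theta$ consists of all $\theta=(W^{(1)},\dots,W^{(L)},w)$ whose $d\times d$ matrices have rows of $\ell_1$-norm at most 1, with $\|w\|_1\le R$ for a given $R\ge1$. Thus all hidden entries lie in $[-1,1]$ and $|F_v|\le R$. The abstract and introduction take $R=1$.

A *protocol* is any randomized interactive exchange among the clients and a server that holds no private data. Its transcript $\tau$ is a finite string that includes all public randomness and determines the output. The protocol is **$(\varepsilon,\delta)$-private** if, for all datasets $X,X'$ differing at one node and all events $E$,
$$\Pr_X(\tau\in E)\le e^\varepsilon\Pr_{X'}(\tau\in E)+\delta.$$
Throughout, $0<\varepsilon\le1$.

The *evaluation error* at a public $\theta$ is $\mathbb E|\widehat{\mathcal L}-\mathcal L(\theta)|$. The *training error* of an output $\widehat\theta\in\Theta$ is $\mathbb E\mathcal L(\widehat\theta)-\min_\Theta\mathcal L$.

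## 4 The Probe-FedGNN Algorithm

The algorithm uses two kinds of one-bit message.

A **probe** $(m,u,j)$ asks client $m$ for a fresh random sign with mean
$$\tfrac12\sum_{v\in\mathcal V^m}P_{uv}x_{v,j}.$$
Both answers have probability at least $1/4$, and one node changes these probabilities by at most $1/(2D)$. A probe is therefore $(2/D,0)$-private. This is where aggregation helps. An *estimator* is an adaptive randomized procedure that sees the features only through probes.

**Randomized response** $\mathrm{RR}_\varepsilon(z)$, for $z\in[-1,1]$, takes the values $\pm(e^\varepsilon+1)/(e^\varepsilon-1)$ and has mean $z$. It is $(\varepsilon,0)$-private and bounded by $3/\varepsilon$.

To separate labels from features, let $\psi_0$ and $\psi_1$ be the even and odd parts of $t\mapsto(\ell(Rt)-\ell(0))/R$. Both are 1-Lipschitz and vanish at zero, and
$$\ell(y_vF_v)=\ell(0)+R\big[\psi_0(F_v/R)+y_v\psi_1(F_v/R)\big].$$
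For a polynomial $p$, let $\|p\|_1$ denote the sum of its absolute coefficients.

**Algorithm 1: Probe-FedGNN.**

**Step 1)** The server draws $B=\lceil N^{1/4}\rceil$ independent uniform roots. If two of their $L$-hop neighborhoods meet, it outputs $\ell(0)$ and stops.

**Step 2)** For each root $v$, it takes estimators $E_0,E_1$ of $\psi_0(F_v/R),\psi_1(F_v/R)$ from Lemma 5.3. Their parameters are set in Appendix A.4.

**Step 3)** If $\varepsilon D\ge\ln N$, it runs both estimators, requests the randomized label, and sets $Z_v=E_0+\mathrm{RR}_{\varepsilon/2}(y_v)E_1$.

**Step 4)** Otherwise, it makes no probes. It expands $\mathbb EE_0+y_v\mathbb EE_1$ as a polynomial $p_v$ in the private data, and draws a monomial with probability proportional to its absolute coefficient. Each client releases $\mathrm{RR}_\varepsilon$ of its own factor of that monomial. The server sets $Z_v$ to the product of these releases, multiplied by $\|p_v\|_1$ and the sign of the coefficient.

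**Step 5)** The output is $\ell(0)+\frac RB\sum_vZ_v$.

## 5 Theoretical Performance Analysis

The upper and lower bounds use the following respective assumptions.

**Assumption 5.1.** The numbers $L$, $M$ and $A\ge2$ are fixed. Also $\delta\ge N^{-A}$, $\Delta\le N^{c_0}$ and $\varepsilon\ge N^{-c_0}$, for a sufficiently small $c_0=c_0(L,M,A)>0$.

**Assumption 5.2.** The activation is ReLU and, for some $\gamma\in(0,1]$ and all real $u$,
$$\ell(0)-\gamma u\le\ell(u)\le\ell(0)-\gamma u+u^2.$$
Logistic and hinge losses satisfy this. Moreover, $M\ge2$, $D$ divides $N$, and for a sufficiently large absolute constant $C_0$,
$$2\le D\le N^{1/4},\quad 2\le L\le\ln N,\quad C_0\ln^2N\le d\le N^{1/10},\quad R\le\Gamma,\quad\delta\le N^{-2}.$$

The first lemma trades bias against the size of an estimator's output. Large outputs are affordable because many roots are averaged.

**Lemma 5.3.** *Let $\psi:[-1,1]\to[-1,1]$ be 1-Lipschitz. For some $C=C(L,M)$, the value $\psi(F_v/R)$ has the following estimators, which involve only features within $L$ hops of $v$.*

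*(a) For $0<\eta\le1$, an estimator with values in $[-1,1]$, root mean square (RMS) error at most $\eta$, and at most $C\eta^{-2}\ln^C(3/\eta)$ probes.*

*(b) For real $\lambda\ge1$ and integer $r\ge1$, an estimator with bias at most $1/(\lambda r)$, at most $s\lambda^2$ probes, and absolute value at most $e^s$, where $s=Cr\ln^C(3\lambda r)$.*

The second lemma limits what a private conversation can detect. For a signed measure $\Phi$ on pairs, define its *discrepancy* by
$$\operatorname{disc}\Phi=\sup_{|U|,|V|\le1}\Big|\sum_{a,b}\Phi(a,b)U(a)V(b)\Big|.$$

**Lemma 5.4.** *Suppose transcript laws factor as $Q_{a,b}(\tau)=U_\tau(a)V_\tau(b)$ with nonnegative factors. Suppose also that $Q_{a,b}(E)\le\Lambda Q_{a',b'}(E)+\delta'$ for all $E$ whenever $a=a'$ or $b=b'$. Then any input distributions $\mu_+,\mu_-$ satisfy*
$$\|Q_{\mu_+}-Q_{\mu_-}\|_1\le4\Lambda^2\operatorname{disc}(\mu_+-\mu_-)+8\delta'.$$

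We can now state the main results.

**Theorem 5.5 (Error floor).** *Under Assumption 5.2 and for $N\ge N_0(\gamma)$, there are a $D$-regular graph split between two clients and a model $\theta\in\Theta$ with the following property. Every $(\varepsilon,\delta)$-private protocol has worst-case evaluation error at $\theta$, and worst-case training error, at least*
$$\frac{c\,\gamma^2R}{\varepsilon D+\ln N},$$
*where $c>0$ is absolute. This holds even if the labels are public.*

**Theorem 5.6 (Achievability).** *Under Assumption 5.1, the following hold for large $N$, every graph and dataset, and some $C=C(L,M,A)$.*

*(a) Probe-FedGNN is $(\varepsilon,\delta)$-private. At every width and every $\theta\in\Theta$, its evaluation error is at most*
$$\frac{CR\ln^C\Gamma}{\varepsilon D+\ln N}.$$

*(b) There is an $(\varepsilon,0)$-private protocol with training error at most*
$$CR\,(\ln\ln N)^C\,\frac{\ln(2\Delta d)}{\ln N}.$$

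The obstruction is not specific to mean aggregation. Consider $N$ disjoint edges between two clients, with endpoint data $(a_i,b_i)$ from finite sets and any loss $f(a,b)\in[-1,1]$. Define
$$\nu_\alpha(f)=\min\Big\{\sum_j|c_j|:\ \Big\|f-\sum_jc_jU_j\otimes V_j\Big\|_\infty\le\alpha,\ \ |U_j|,|V_j|\le1\Big\}.$$

**Theorem 5.7 (Arbitrary edge losses).** *Suppose $\nu=\nu_\alpha(f)>0$. An $(\varepsilon,0)$-private protocol with one round of client messages estimates $N^{-1}\sum_if(a_i,b_i)$ with expected error at most $\alpha+9\nu/(\varepsilon^2\sqrt N)$. Every interactive $(\varepsilon,\delta)$-private protocol has worst-case expected error at least $\alpha/2-31N(1/\nu+\delta)$.*

We add four remarks.

(1) **The value of trust.** On a regular graph, one node changes $\mathcal L$ by at most $4R/N$, because $P^L$ is doubly stochastic. A curator using Laplace noise therefore has evaluation error $4R/(\varepsilon N)$. Without trust, the effective number of nodes falls from $N$ to $D+\varepsilon^{-1}\ln N$.

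(2) **Depth.** For ReLU networks, allowing every row and the readout to have norm $\beta>1$ amounts to taking $R=\beta^{L+1}$. In the range of Theorem 5.5, error $\alpha$ then requires $\Gamma\ge c\gamma^2\beta^{L+1}/\alpha$. At bounded degree, $N$ must be doubly exponential in $L$.

(3) **Scope.** The lower bound is information-theoretic and worst-case over graphs. It does not apply with a trusted server, with secure computation under an honest majority, or to computational privacy.

(4) **Remaining gaps.** The powers of $\ln\Gamma$ are not optimized. We do not determine the optimal training error at large degree or width.

**Communication Complexity:** In Algorithm 1, the clients send $O(\Gamma^2/\ln N)$ bits per root in Step 3 and $M$ bits per root in Step 4. The training variant uses exhaustive search, and we claim no computational efficiency for it.

## 6 Conclusion

Without a trusted party, differential privacy imposes a residual error on FGL that no amount of communication removes. In the ranges studied here, the minimax evaluation error is $R/(\varepsilon D+\ln N)$ up to logarithmic factors in the denominator, and the same lower bound holds for training. Larger neighborhoods reduce this floor linearly, while larger graphs reduce it only logarithmically.

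## A Proofs

### A.1 Useful Facts

**A kernel.** For $k\ge3$, let $c_i\propto\sin(\pi i/k)$ for $1\le i<k$, with $c_i\geq0$ and $\sum c_i^2=1$. The Fejér–Korovkin kernel $J_k(\omega)=|\sum_jc_je^{\mathrm ij\omega}|^2$ is an even probability density with respect to $d\omega/2\pi$.

Its Fourier coefficients $\widehat J_k(j)=\sum_ic_ic_{i+j}$ are nonnegative and vanish for $|j|>k-2$. Since $c_{i-1}+c_{i+1}=2\cos(\pi/k)c_i$, we have $\widehat J_k(1)=\cos(\pi/k)$. The inequality $1-\cos j\omega\le j^2(1-\cos\omega)$ gives
$$1-\widehat J_k(j)\le\frac{\pi^2j^2}{2k^2}.\tag{1}$$

**Lemma A.1.** *Let $\Psi:[-1,1]^{K+1}\to[-1,1]$ be $\beta_k$-Lipschitz in coordinate $k$, and let $n_k\ge1$ be integers. There is a polynomial $p$ of degree at most $n_k$ in coordinate $k$ with*
$$\|p-\Psi\|_\infty\le\pi\sum_k\beta_k/n_k,\qquad\|p\|_1\le\prod_k12^{n_k}.$$

*Proof.* Draw independent $\omega_k\sim J_{n_k+2}$ and set
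$$p\big((\cos\phi_k)_k\big)=\mathbb E\,\Psi\big((\cos(\phi_k+\omega_k))_k\big).$$
The right side is an even trigonometric polynomial of degree at most $n_k$ in each $\phi_k$, so it defines $p$. By (1), coordinate $k$ moves in expectation by at most $\mathbb E|2\sin(\omega_k/2)|\le\pi/n_k$. This gives the error bound.

Since $|p|\le1$ on the cube, its tensor Chebyshev coefficients are at most $2^{K+1}$ in absolute value. The Chebyshev polynomial $T_j$ has $\|T_j\|_1\le3^j$. Hence $\|p\|_1\le\prod_k2(n_k+1)3^{n_k}\le\prod_k12^{n_k}$. ∎

**A finite net.** Round all entries of the $W^{(l)}$ and of $w/R$ toward zero, to multiples of $1/(dLN)$. Each row moves by at most $1/(LN)$ in $\ell_1$, so every score moves by at most $2R/N$. The resulting net $\Theta'\subset\Theta$ satisfies
$$\ln|\Theta'|\le(L+1)d^2\ln(2dLN+1).\tag{2}$$

### A.2 Proof of Lemma 5.3

Call a first-layer preactivation a *mean of depth 0*. An *output of depth $l$* is $\psi(\mu)$, where $\mu$ is a mean of depth $l$ and $\psi:[-1,1]\to[-1,1]$ is 1-Lipschitz. A *mean of depth $l+1$* is $\sum_iw_iG_i$, where the $G_i$ are outputs of depth $l$ and $\sum_i|w_i|\le1$. The target is an output of depth $L$. We prove both parts for all outputs by induction on depth.

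To *sample a term* of a mean, choose $i$ with probability $|w_i|$ and multiply the result by $\operatorname{sign}w_i$. Return zero with the remaining probability.

A mean of depth 0 has an unbiased one-probe estimator bounded by $2M$. Indeed, sample a feature coordinate, probe a uniform client, and multiply by $2M$.

**Part (a).** It suffices to estimate means, because clipping to $[-1,1]$ and applying $\psi$ do not increase error. At depth 0, average $O(\eta^{-2})$ copies.

At greater depth, put $K=\lceil\log_2(2/\eta)\rceil$. Let $\widehat G_{i,k}$ estimate $G_i$ with RMS error $2^{-k}$, with $\widehat G_{i,0}=0$. For $1\le k\le K$, sample a term and compute $\widehat G_{i,k}-\widehat G_{i,k-1}$. Its second moment is at most $9\cdot4^{-k}$.

Average $\lceil18K4^{-k}/\eta^2\rceil$ independent copies at level $k$, and add the levels. The bias is at most $\eta/2$ and the variance is at most $\eta^2/2$. By induction, one copy at level $k$ uses $4^kK^{O(1)}$ probes up to a constant. The claimed total follows.

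**Part (b).** Say an estimator has *cost $s$* if it uses at most $s\lambda^2$ probes and is bounded by $e^s$. Two rules apply.

- Multiplying independent estimators multiplies expectations and adds costs.
- A linear combination of expectations with coefficient norm at most $T\ge1$ has an unbiased estimator, obtained by sampling a term. Its cost is at most the largest individual cost plus $\ln T$.

Let $\widetilde O$ hide constants and powers of $\ln(3\lambda r)$. Consider an output $\psi(\mu)$, and extend $\psi$ to $\mathbb R$ by clipping its argument. Put $K=\lceil\log_2(4r)\rceil$.

For $0\le k\le K$, there is an estimator of cost $\widetilde O(2^k)$ whose expectation $\mu_k$ satisfies
$$|\mu_k-\mu|\le\frac1{\lambda2^k}.$$
At depth 0, use the unbiased estimator. At greater depth, sample a term and apply the induction hypothesis.

Fix a pilot value $t\in[-1,1]$ and define
$$H_0=\frac\lambda3(\mu_0-t),\qquad H_k=\frac{\lambda2^k}3(\mu_k-\mu_{k-1})\quad(1\le k\le K).$$
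Each $H_k$ has an unbiased estimator of cost $\widetilde O(2^k)$. If $|t-\mu|\le1/\lambda$, then every $H_k$ lies in $[-1,1]$.

Apply Lemma A.1 to
$$\Psi(h)=\psi\Big(t+\frac3\lambda\sum_{k=0}^K2^{-k}h_k\Big),\qquad n_k=\lceil40(K+1)r2^{-k}\rceil.$$
The resulting polynomial $p$ has error at most $3\pi/(40\lambda r)\le1/(4\lambda r)$. Also $\Psi(H)=\psi(\mu_K)$. Therefore
$$|t-\mu|\le1/\lambda\quad\Longrightarrow\quad|p(H)-\psi(\mu)|\le\frac1{2\lambda r}.\tag{3}$$

By the two rules, $p(H)$ has an unbiased estimator of cost
$$s_0=\sum_kn_k\,\widetilde O(2^k)+\sum_kn_k\ln12=\widetilde O(r).$$
This bound holds for every $t\in[-1,1]$, accurate or not. The expensive levels receive low degrees, which prevents the degrees from multiplying across layers.

Finally, choose $t$ independently as the median of estimates of $\mu$ from part (a), each with RMS error $1/(4\lambda)$. Each misses by more than $1/\lambda$ with probability at most $1/16$. By Hoeffding's inequality, $O(s_0+\ln(4\lambda r))$ estimates make the median's failure probability at most $e^{-s_0}/(4\lambda r)$. They use $\widetilde O(r\lambda^2)$ probes.

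Failure adds at most $(e^{s_0}+1)e^{-s_0}/(4\lambda r)\le1/(2\lambda r)$ to the bias. Together with (3), this completes the induction. ∎

### A.3 Proof of Lemma 5.4

Fix a reference pair $(a_0,b_0)$ and let $E_a=\{\tau:U_\tau(a)>2\Lambda U_\tau(a_0)\}$. For every $b$,
$$Q_{a,b}(E_a)\le\Lambda Q_{a_0,b}(E_a)+\delta'\le\tfrac12Q_{a,b}(E_a)+\delta'.$$
Thus $Q_{a,b}(E_a)\le2\delta'$.

Set $U_\tau(a)$ to zero on $E_a$, and truncate $V$ in the same way. This removes mass at most $4\delta'$ from each $Q_{a,b}$. The truncated factors are bounded by $2\Lambda U_\tau(a_0)$ and $2\Lambda V_\tau(b_0)$. At each $\tau$, the two truncated mixtures therefore differ by at most
$$4\Lambda^2\operatorname{disc}(\mu_+-\mu_-)\,Q_{a_0,b_0}(\tau).$$
Sum over $\tau$ and restore the removed masses. ∎

### A.4 Proof of Theorem 5.6

Choose $c_*>0$ sufficiently small in terms of $L,M,A$, and then choose $c_0$ sufficiently small.

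Step 1 stops with probability at most $B^2\Delta^{2L}/N\le N^{-1/4}$, independently of the private data. If it does not stop, each node affects the messages of at most one root. For accuracy, we analyze the run without stopping, whose root estimates are independent, and add $2RN^{-1/4}$.

**Parameters for part (a).** Put $\lambda=\max\{1,\varepsilon D/\ln N\}$, so that $\Gamma/2\le\lambda\ln N\le\Gamma$. Let $T=C\ln^C(3\Gamma)$, with $C$ from Lemma 5.3, and let $r=\lfloor c_*\ln N/T\rfloor$.

If $r\ge1$, use Lemma 5.3(b). Then $s\le c_*\ln N$ and the bias is $O(T/\Gamma)$.

If $r=0$, then $\ln N<T/c_*$. For large $N$, this forces $\varepsilon D\ge\ln N$. Use Lemma 5.3(a) with a budget of $c_*(\varepsilon D)^2/\ln N$ probes. Its error is $O(\sqrt{T\ln N}/(\varepsilon D))=O(T/\Gamma)$.

**Privacy.** Step 3 uses $q\le2c_*(\varepsilon D)^2/\ln N$ probes per root. By advanced composition (Dwork et al., 2010), $q$ adaptive $(\varepsilon_0,0)$-private releases are together
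$$\Big(\varepsilon_0\sqrt{2q\ln(1/\delta)}+q\varepsilon_0(e^{\varepsilon_0}-1),\ \delta\Big)\text{-private}.$$
With $\varepsilon_0=2/D$, the first parameter is at most $4\sqrt{Ac_*}\,\varepsilon+16c_*\varepsilon^2/\ln N\le\varepsilon/2$. The label uses the remaining $\varepsilon/2$. In Step 4, a node affects only one $\mathrm{RR}_\varepsilon$ release.

**Accuracy.** In Step 3, $|Z_v|\le N^{c_*}(1+6/\varepsilon)$.

In Step 4, $\lambda=1$, so each estimator makes at most $s$ probes. Fix its internal randomness and expand its decision tree. Every answer probability is an affine function of the features with coefficient norm at most $3/4$. The expectation is therefore a polynomial of degree at most $s$ and norm at most $e^s(3/2)^s$. Averaging over internal randomness preserves both bounds. Hence
$$\deg p_v\le s+1,\qquad\|p_v\|_1\le2e^{2s}.\tag{4}$$
The clients randomize independently, so $Z_v$ is unbiased for $p_v$ and is bounded by $2e^{2s}(3/\varepsilon)^M$.

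In both cases, our choice of constants gives $|Z_v|\le N^{1/32}$. The evaluation error is at most
$$R\big[O(T/\Gamma)+N^{1/32}B^{-1/2}+2N^{-1/4}\big].$$
The last two terms are $O(1/\Gamma)$, which proves (a).

**Part (b).** Take $\lambda=1$ and the largest $r$ for which Lemma 5.3(b) gives $s\le c_*\ln N/\ln(2\Delta d)$. If no $r\ge1$ qualifies, the claimed error exceeds the trivial bound $2R$ for large $C$. Otherwise $2\Delta d\le N^{c_*}$, and
$$1/r=O\big((\ln\ln N)^C\ln(2\Delta d)/\ln N\big).$$

A root's neighborhood contains at most $\Delta^Ld$ feature variables. Together with its label, these generate at most $S=(\Delta^Ld+2)^{s+1}=N^{O(Lc_*)}$ monomials of degree at most $s+1$.

Sample roots as in Step 1, returning the zero model if that step stops. For each root, each client releases $\mathrm{RR}_{\varepsilon/S}$ of every such monomial in its own variables. This is $(\varepsilon,0)$-private and does not depend on $\theta$.

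For any $\theta$, the server factors each monomial of $p_v$ by client and substitutes the releases. By (4), the resulting unbiased estimate is bounded by $2e^{2s}(3S/\varepsilon)^M\le N^{1/32}$. Hoeffding's inequality and (2) bound the expected maximum deviation of the root averages over $\Theta'$ by
$$O\Big(N^{1/32}\sqrt{\ln(2|\Theta'|)/B}\Big)=O(N^{-1/16}).$$
The server returns the minimizer of the estimated loss over $\Theta'$. Its training error is $O(R/r+RN^{-1/16})$. ∎

### A.5 Proof of Theorem 5.5

**Two distributions.** Put $k=\lceil3\log_2N\rceil$ and $n=(480k)^2$. Define $\mu_\pm$ on $\{\pm1\}^n\times\{\pm1\}^n$ as follows.

1. Draw $\omega$ with density $J_k(\omega)(1\mp\cos2k\omega)$. This integrates to one because $\widehat J_k(2k)=0$.
2. Set $t=\frac12\sin\omega$.
3. Draw the pairs $(a_j,b_j)$ independently, with probabilities $(1+ta_jb_j)/4$.

All frequencies of $J_k(\omega)\cos2k\omega$ exceed $k$ in absolute value. The two laws of $t$ therefore share their first $k$ moments. Fourier expansion on the cube gives
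$$\mathbb E[U(a)V(b)\mid t]=\sum_{S\subseteq[n]}t^{|S|}\widehat U(S)\widehat V(S).$$
Since $|t|\le1/2$, Cauchy–Schwarz and Parseval yield
$$\operatorname{disc}(\mu_+-\mu_-)\le2\cdot2^{-k}\le2N^{-3}.\tag{5}$$

The absolute value nevertheless separates the two laws. From $|\sin\omega|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\omega}{4j^2-1}$, we obtain
$$\mathbb E_{\mu_+}|t|-\mathbb E_{\mu_-}|t|=\frac2\pi\sum_{j\ge1}\frac{\widehat J_k(2j-2k)}{4j^2-1}\ge\frac1{120k}.$$
For the inequality, all terms are nonnegative, and at least $k/(2\pi)$ indices satisfy $|j-k|\le k/(2\pi)$. Each of these has numerator at least $1/2$ by (1), and denominator at most $6k^2$.

Let $z=\frac1n\sum_ja_jb_j$. Given $t$, it has mean $t$ and variance at most $1/n$. Using (1) once more,
$$\mathbb E_{\mu_+}|z|-\mathbb E_{\mu_-}|z|\ge\frac1{240k},\qquad\mathbb E_{(\mu_++\mu_-)/2}\,z^2\le\frac{\pi^2}{4k^2}+\frac1n\le\frac3{k^2}.\tag{6}$$

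**The graph and data.** Take $N/D$ disjoint cliques of size $D$. In each, client 1 owns $\lfloor D/2\rfloor$ nodes and client 2 owns the rest. Put
$$g=\min\Big\{\lfloor D/2\rfloor,\Big\lceil\frac{\ln N}{4\varepsilon}\Big\rceil\Big\},\qquad\rho=\frac gD\ge\frac{\ln N}{4\Gamma}.$$

Fix a hidden sign $\xi$. Independently in each clique, draw a uniform label $y$ shared by all its nodes, and draw $(a,b)\sim\mu_{\xi y}$. Give $g$ fixed nodes of client 1 the features $(a,1)$, and $g$ fixed nodes of client 2 the features $(b,0)$. All remaining entries are zero. Every node of the clique then receives the aggregate $u=\rho(a+b,1)$.

**The transcript hides $\xi$.** Multiplying the conditional probabilities of successive messages shows that a transcript probability factors into a function of client 1's data and a function of client 2's data.

Fix all labels and the features in all but one clique. Changing $a$ or $b$ in that clique changes at most $g$ nodes. By group privacy, Lemma 5.4 applies with $\Lambda=e^{g\varepsilon}\le eN^{1/4}$ and $\delta'=g\Lambda\delta$.

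Switch the cliques from $\xi=+$ to $\xi=-$ one at a time. By (5), the laws $Q_\pm$ of the labels and transcript satisfy
$$\|Q_+-Q_-\|_1\le\frac ND\big(8\Lambda^2N^{-3}+8g\Lambda\delta\big)=O(N^{-3/4}).\tag{7}$$

**A network detects $\xi$.** The first layer computes $\mathrm{ReLU}(\pm u_j)$ for $j\le n$, and $\mathrm{ReLU}(u_{n+1})$. This uses $2n+1\le d$ units. Since $|a_j+b_j|=1+a_jb_j$,
$$\frac1n\sum_{j\le n}|u_j|-u_{n+1}=\rho z.$$
The second layer can thus compute $\mathrm{ReLU}(\pm\rho z/3)$ with rows of norm 1. Later layers copy these two units.

Put $c_1=\gamma/2880$ and $\kappa=c_1Rk/\Gamma$. A readout of norm $6\kappa/\rho\le24c_1Rk/\ln N\le R$ gives a model $\theta_\xi\in\Theta$ with score $\xi\kappa|z|$. By Assumption 5.2, (6) and $R\le\Gamma$,
$$\mathbb E_\xi\mathcal L(\theta_\xi)\le\ell(0)-\frac{\gamma\kappa}{480k}+\frac{3\kappa^2}{k^2}\le\ell(0)-G,\qquad G:=\frac{\gamma c_1R}{960\,\Gamma}.\tag{8}$$

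**Evaluation.** Use the public model $\theta_+$. Under $\xi=-$, its score is negatively correlated with the label, so $\mathbb E_-\mathcal L(\theta_+)\ge\ell(0)$. The two expected losses therefore differ by at least $G$.

We may clip the protocol's output to $[\ell(0)-R,\ell(0)+R]$. By (7), its two expectations differ by $O(RN^{-3/4})=o(G)$. For one of the signs, its expected error is at least $G/3$.

**Training.** Let $\widehat C(\theta)=N^{-1}\sum_vy_vF_v$ and $C_\xi(\theta)=\mathbb E_\xi\widehat C(\theta)$. Flipping $\xi$ has the same effect as flipping the labels, so $C_\xi=\xi C_+$. For uniform $\xi$, (7) gives
$$\mathbb E\,C_\xi(\widehat\theta)=\tfrac12\big[\mathbb E_+C_+(\widehat\theta)-\mathbb E_-C_+(\widehat\theta)\big]=O(RN^{-3/4}).$$

Given $\xi$, the cliques are independent. Hoeffding's inequality and (2) give
$$\mathbb E\sup_\Theta|\widehat C-C_\xi|=O\Big(Rd\sqrt{LD\ln N/N}\Big)=O(RN^{-11/40}\ln N)=o(G),$$
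because $\Gamma=O(N^{1/4})$. Since $\mathcal L\ge\ell(0)-\gamma\widehat C$, it follows that $\mathbb E\mathcal L(\widehat\theta)\ge\ell(0)-o(G)$.

By (8), $\mathbb E\min_\Theta\mathcal L\le\ell(0)-G$. Some dataset therefore has training error at least $G/2$. ∎

### A.6 Proof of Theorem 5.7

For the upper bound, take a decomposition attaining $\nu$. Independently for each edge, publicly sample $j$ with probability $|c_j|/\nu$, and compute
$$\nu\operatorname{sign}(c_j)\,\mathrm{RR}_\varepsilon(U_j(a_i))\,\mathrm{RR}_\varepsilon(V_j(b_i)).$$
This has bias at most $\alpha$ and is bounded by $9\nu/\varepsilon^2$. Average over the edges.

For the lower bound, let $\mathcal K$ be the convex hull of the products $U\otimes V$ with $|U|,|V|\le1$. Minimality of $\nu>0$ gives $\operatorname{dist}_\infty(f,\nu\mathcal K)=\alpha$. By duality, some $\Phi$ with $\|\Phi\|_1\le1$ satisfies
$$\langle\Phi,f\rangle-\nu\operatorname{disc}\Phi=\alpha.$$
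Thus $\langle\Phi,f\rangle\ge\alpha$ and $\operatorname{disc}\Phi\le1/\nu$. In particular, the total mass of $\Phi$ is at most $1/\nu$ in absolute value.

Complete the positive and negative parts of $\Phi$ to probability measures $\mu_\pm$ by adding mass at one common point. Their difference has discrepancy at most $2/\nu$, and their means of $f$ differ by at least $\alpha-1/\nu$.

Draw all edges independently from $\mu_+$, or all from $\mu_-$. Applying Lemma 5.4 one edge at a time, with $\Lambda=e$, bounds the $\ell_1$-distance between the transcript laws by $N(60/\nu+8\delta)$. After clipping the output to $[-1,1]$, twice the worst-case error is at least $\alpha-1/\nu-N(60/\nu+8\delta)$. ∎
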